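# Logarithmic Robustness and an Improved Randomized Ratio for Line Aggregation with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized algorithms for online aggregation with delays on a line, with and without advice. Lu, Ren, Liu, and Tang (2026) gave an $(e+1)$-competitive algorithm, and a learning-augmented algorithm that is $(e/\lambda+1/\lambda^2)$-robust and $(e+\lambda)$-consistent. We first lower the competitive ratio to $1/(1-e^{-1/e})<3.249$. We then give an algorithm that is $(1+\varepsilon)$-consistent and $(1+o(1))\ln(1/\varepsilon)$-robust as $\varepsilon\to0$, with no additive term in either guarantee. The leading constant is optimal: every $(1+\varepsilon)$-consistent randomized algorithm has robustness at least $\ln(1/\varepsilon)-\ln 2$. Deterministic algorithms need robustness at least $1/\varepsilon$, so randomization helps exponentially. Finally, for every $\lambda\in(0,1]$, one of our algorithms improves both guarantees of Lu et al. at once.

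## 1 Introduction

In Line Aggregation with Delays (LAD), requests appear over time on a half-line and pay for waiting. A service of length $\ell$ costs $\ell$ and clears the requests within distance $\ell$ of the root. An online algorithm must choose the times and lengths of its services without knowing future arrivals.

The deterministic algorithm Balance is $5$-competitive (Bienkowski et al. 2013), and no deterministic algorithm beats $4$ (Bienkowski et al. 2020). Lu et al. (2026) placed the randomized ratio between $e$ and $e+1$. They also introduced advice in the form of suggested services. In that model, **robustness** compares an algorithm with the optimum, and **consistency** compares it with the advice. Their consistency bound always exceeds $e$, however much robustness is given up.

Our first result is a better algorithm without advice. We keep the randomly shifted grid of Lu et al. and also randomize the time at which each level is served. The ratio drops from about $3.718$ to less than $3.249$.

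Our second and main result determines the robustness needed for consistency close to $1$. It is $(1+o(1))\ln(1/\varepsilon)$ at consistency $1+\varepsilon$. Equivalently, the best consistency of an $r$-robust algorithm is $1+e^{-(1+o(1))r}$. By comparison, the known algorithms for a single location (Bamas, Maggiori, and Svensson 2020) and for deadlines (Lu 2026) have robustness bounds of order $1/\varepsilon$.

The logarithm comes from reinvesting savings. The algorithm leaves the advice with a small probability, and uses whatever this saves to raise that probability. Under bad advice, the probability therefore grows exponentially.

**Table 1: Randomized bounds for LAD.**

| | Lu et al. (2026) | This paper | Lower bound |
|---|---|---|---|
| Ratio without advice | $e+1$ | $1/(1-e^{-1/e})$ | $e$ (Lu et al. 2026) |
| Consistency | $e+\lambda$ | $1+\varepsilon$ | $1$ |
| Robustness at that consistency | $e/\lambda+1/\lambda^2$ | $\ln\frac1\varepsilon+O(\ln^{2/3}\frac1\varepsilon)$ | $\ln\frac1\varepsilon-\ln2$ (this paper) |

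Our contributions are the following.

1. We give a $3.249$-competitive randomized algorithm (Theorem 1).
2. We give a rule that makes any online algorithm $(1+\varepsilon)$-consistent (Theorem 2). Together with Theorem 1, it improves the whole tradeoff curve of Lu et al. (Corollary 1).
3. We obtain robustness $(1+o(1))\ln(1/\varepsilon)$ (Theorem 3) and prove a matching lower bound (Theorem 4).

## 2 Related Work

**Line Aggregation.** LAD is the path case of multi-level aggregation (Bienkowski et al. 2020). The closest work to ours is Lu et al. (2026), whose model we use unchanged. Randomly shifted geometric grids are standard in online bidding (Chrobak et al. 2008). For deadlines, Lu (2026) proves that the optimal randomized ratio is $e$, and gives a deterministic algorithm that is $(1+3\lambda)$-consistent and $(1+3/\lambda)$-robust.

**TCP Acknowledgment.** With one location, LAD is the TCP acknowledgment problem. Karlin, Kenyon, and Randall (2001) gave an $e/(e-1)$-competitive algorithm for it. The rule we run at each level is the primal-dual algorithm of Buchbinder, Jain, and Naor (2007) with a different constant. Bamas et al. (2020) let that constant depend on the advice, and obtain consistency $1+O(\lambda)$ with robustness $O(1/\lambda)$. Theorems 3 and 4 also apply to this special case.

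**Combining Online Algorithms.** Randomized switching between online algorithms was studied by Blum and Burch (2000), and was applied to predictions by Antoniadis et al. (2020). The idea that one expert can be tracked far more closely than the others appears in Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Daniely and Mansour (2019) extend it to switching costs, and Harada, Kawase, and Sumita (2026) combine competitive and regret guarantees for TCP acknowledgment. Our switching rule builds on this asymmetry. Here the switching cost is not known in advance, no additive loss is allowed, and the sharp constant requires a fallback algorithm designed for the line.

## 3 Preliminaries

**Line Aggregation with Delays.** An instance is a finite set of requests $r=(\tau,x,w)$ with arrival time $\tau$, location $x>0$, and delay rate $w>0$. A service $(t,\ell)$ costs $\ell$ and clears all requests pending at time $t$ in $[0,\ell]$. A request cleared at time $t$ pays $w(t-\tau)$, and every request must be cleared. At any instant, arrivals precede services. We allow several services at one instant, since merging them only lowers the cost.

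**Advice.** The advice is a finite sequence of services, each revealed at its own time. It *covers* a request when one of these services would clear it. We assume that every request is eventually covered.

**Performance Guarantees.** We write $\mathrm{OPT}$ for the optimal offline cost and $\mathrm{ADV}$ for the cost of following the advice. An algorithm is *$r$-robust*, or *$r$-competitive*, if its expected cost is always at most $r\cdot\mathrm{OPT}$. It is *$c$-consistent* if its expected cost is always at most $c\cdot\mathrm{ADV}$. The instance and the advice are fixed before any random choice is made.

Let $H(t)$ be the largest location that has arrived by time $t$. Since every request must be cleared,
$$H(t)\le \mathrm{OPT}.\tag{1}$$

## 4 Randomized Algorithm

This section presents our algorithm without advice. Set
$$\rho=\frac1{1-e^{-1/e}}<3.249,\qquad\text{so that}\qquad \ln\frac{\rho}{\rho-1}=\frac1e .$$

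**Algorithm Description.** Banded Acknowledgment (BA) cuts the line into bands and gives each band a clock. Waiting requests drive the clock of their band, and each full unit on the clock triggers one service.

> **Algorithm 1: Banded Acknowledgment (BA)**
>
> 1. Sample $U,V$ independently and uniformly from $[0,1)$. For $i\in\mathbb Z$, set $b_i=e^{i+U}$. Band $i$ is $(b_{i-1},b_i]$, and its clock $X_i$ starts at $0$.
> 2. For a request $r$ that has arrived in band $i$, let $y_r(t)=X_i(t)-X_i(\tau_r)$. Call $r$ *active* while $y_r(t)<1$, whether or not it has been cleared.
> 3. Advance each clock at rate
> $$X_i'(t)=\frac1{b_i}\sum_{r\text{ active in band }i}w_r\bigl(\rho-1+y_r(t)\bigr).$$
> 4. Serve length $b_i$ whenever $X_i+V$ reaches a new positive integer.

**Theorem 1.** *BA is $\rho$-competitive for LAD.*

*Proof sketch.* An active request generates expected cost at rate at most $\rho w_r$. Its active time before the optimum clears it is charged to its optimal delay. The remaining weighted active time is at most $b_i/e$ per band and per optimal service. Over the bands met by a service of length $A$, these amounts sum to $A$ in expectation. ∎

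Complete proofs of all theorems are in the supplementary material.

## 5 Learning-Augmented Randomized Algorithm

Our algorithm switches between the advice and a simulated fallback. We first define the fallback and the cost of switching.

**Guards and Width.** A *guard* $G$ is an online procedure that may read the advice and may be randomized. It keeps a set $P_G$ that receives every arriving request, and it pays delay for the requests in $P_G$. A *move* of cost $\ell$ removes from $P_G$ some, but not necessarily all, of its requests in $[0,\ell]$. A guard makes finitely many moves and eventually removes every request. In particular, BA is a guard.

Let $P_A$ be the set of arrived requests that the advice has not yet covered. With $\max\emptyset=0$, define
$$u=\max\{x_r:r\in P_A\setminus P_G\},\qquad d=\max\{x_r:r\in P_G\setminus P_A\}.$$
A service of length $u$ lets us switch from the advice to the guard, and a service of length $d$ lets us switch back. Let $M$ be the largest value of $\max\{H,u+d\}$ seen so far. Its final value is the *width* of $G$. By (1), every guard has width at most $2\,\mathrm{OPT}$.

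**Algorithm Description.** Fix $\varepsilon,\eta>0$. Learning-Augmented Switching (LA-S) follows the guard with probability $p$. Each step has a charge $\alpha$ for the advice and a charge $\beta$ for the guard. The step changes $p$ by the rule
$$
p\gets\begin{cases}
\min\Bigl\{1,\ (p+\varepsilon)\exp\Bigl(\dfrac{\alpha-\beta}{(1+\eta)M}\Bigr)-\varepsilon\Bigr\},&\alpha\ge\beta,\\[2ex]
p\,\exp\Bigl(-\dfrac{\beta-\alpha}{\eta M}\Bigr),&\alpha\le\beta.
\end{cases}\tag{2}
$$

> **Algorithm 2: Learning-Augmented Switching (LA-S)**
>
> 1. Sample $\xi$ uniformly from $[0,1)$, independently of $G$, and set $p=0$. Do nothing before the first arrival.
> 2. Be in *guard mode* when $\xi<p$ and in *advice mode* otherwise. Serve length $u$ on entering guard mode and length $d$ on leaving it.
> 3. When the advice serves length $\ell$, or the guard makes a move of cost $\ell$, let $d^+$ be the value that $d$ will have afterwards.
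>    - For the advice, set $(\alpha,\beta)=(\ell,\ d^+-d)$. For the guard, set $(\alpha,\beta)=(0,\ \ell+d^+-d)$.
>    - Apply (2) and change mode if needed, using the old sets $P_A,P_G$.
>    - Serve length $\ell$ if the action belongs to the current mode. Then update the sets.
> 4. Whenever an arrival or action raises $M$ to $M^+$, set $p\gets pM/M^+$.
> 5. Between events, let $w_A,w_G$ be the total delay rates of $P_A,P_G$. After time $s$, the value of $p$ is given by (2) with $(\alpha,\beta)=(w_As,\ w_Gs)$.

**Theorem 2.** *Let $\Phi=(1+\eta)(1+\varepsilon)\ln(1+1/\varepsilon)-\eta$. For every guard $G$ and every outcome of its random choices,*
$$\mathbb E_\xi[\mathrm{cost}(\text{LA-S})]\le\min\Bigl\{(1+\varepsilon)\,\mathrm{ADV},\ \ \Bigl(1+\frac1\eta\Bigr)\mathrm{cost}(G)+\Phi\cdot\mathrm{width}(G)\Bigr\}.$$

*Proof sketch.* For consistency, we keep $pd$ in reserve for returning to the advice, and $\eta Mp$ for steps in which the guard is more expensive. Rule (2) raises $p$ only as fast as the allowance $\varepsilon$ and the savings can fund the switch and both reserves. For robustness, the cost of raising $p$ is bounded by a concave potential whose value at $p=1$ is $\Phi M$. Every decrease of this potential is charged to the guard. ∎

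With BA as the guard, LA-S is $(1+\varepsilon)$-consistent and $\bigl((1+1/\eta)\rho+2\Phi\bigr)$-robust. For $\eta=1$, the robustness is less than $4.5+4(1+\varepsilon)\ln(1+1/\varepsilon)$.

**Corollary 1.** *For every $\lambda\in(0,1]$, some randomized algorithm has robustness less than $e/\lambda+1/\lambda^2$ and consistency less than $e+\lambda$.*

*Proof.* For $\lambda\ge0.54$, use BA. It is $\rho$-consistent because $\mathrm{OPT}\le\mathrm{ADV}$, and $\rho<e+0.54<e+1\le e/\lambda+1/\lambda^2$.

For $\lambda<0.54$, we have $e/\lambda+1/\lambda^2>8.46$. Use LA-S with guard BA, $\varepsilon=e-1$, and $\eta=2.5$. Then $\Phi<1.864$, so the algorithm is $e$-consistent and $8.28$-robust. ∎

**A Narrow Guard.** The width multiplies the logarithm in Theorem 2. To reach leading constant $1$, we need a guard of width close to $\mathrm{OPT}$.

Let $v(t)$ be the least cost that a schedule can incur through time $t$ when it may leave requests pending. This value can be computed online. Indeed, it suffices to consider the finitely many schedules that serve only at arrival times and only up to request locations.

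> **Algorithm 3: Narrow Guard (NG), with parameter $\delta\in(0,1]$**
>
> 1. Simulate BA on the whole instance. Stage $0$ starts at the first arrival.
> 2. At the start $t_j$ of stage $j$, after arrivals and before services, set
> $$h_j=H(t_j),\qquad \theta_j=\delta h_j,\qquad \kappa_j=v(t_j)+\theta_j.$$
> Make a *reset* move of cost $h_j$. It removes exactly the requests that lie in $[0,\kappa_j]$ or are already covered by the advice.
> 3. When BA serves length $\ell$ during stage $j$, make a move of cost $\min\{\ell,\theta_j\}$ that removes all requests up to that length.
> 4. Start stage $j+1$ at the first time $t$ with $v(t)=\kappa_j$ or $H(t)>2h_j$.

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $L=\ln(1+1/\varepsilon)$. With guard NG and $\eta=\delta=L^{-1/3}$, LA-S is $(1+\varepsilon)$-consistent and $(L+25L^{2/3})$-robust.*

*Proof sketch.* NG has expected cost $O(\mathrm{OPT}/\delta)$. In stage $j$ we have $u\le v(t_j)+\theta_j$. If $u>\theta_j$ and $d>0$, the request that determines $d$ arrived after $t_j$, which forces $\mathrm{OPT}\ge v(t_j)+d$. Hence the width is at most $(1+\delta)\mathrm{OPT}$, and Theorem 2 applies. ∎

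**Lower Bound.** The leading term of Theorem 3 cannot be improved, even with two requests at one location.

**Theorem 4.** *Let $0<\varepsilon<1/2$. If a randomized algorithm for LAD is $(1+\varepsilon)$-consistent and $r$-robust, then $r\ge\ln\frac1{2\varepsilon}$. If it is deterministic, then $r\ge1/\varepsilon$.*

*Proof sketch.* Release one request and keep the advice silent. A second request may arrive at any moment and make an earlier service wasteful. Consistency therefore limits the probability of serving before time $t$ to $O(\varepsilon e^t)$. If no second request comes, the algorithm waits for about $\ln(1/\varepsilon)$ time units. ∎

**Remark 1.** Ski rental requires robustness $\Omega(1/\varepsilon)$ even with randomization (Wei and Zhang 2020). There the optimum can be far below the purchase price. In LAD, inequality (1) rules this out.

## 6 Conclusion

We showed that the optimal randomized robustness for LAD at consistency $1+\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)$. We also lowered the randomized competitive ratio to less than $3.249$. We have not closed the gap between this ratio and the lower bound $e$. It also remains open whether the lower-order term in Theorem 3 can be made constant.

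## References

- Antoniadis, A.; Coester, C.; Eliáš, M.; Polak, A.; and Simon, B. 2020. Online metric algorithms with untrusted predictions. *ICML*.
- Bamas, É.; Maggiori, A.; and Svensson, O. 2020. The primal-dual method for learning augmented algorithms. *NeurIPS*.
- Bienkowski, M.; et al. 2013. Online control message aggregation in chain networks. *WADS*.
- Bienkowski, M.; et al. 2020. Online algorithms for multilevel aggregation. *Operations Research* 68(1).
- Blum, A.; and Burch, C. 2000. On-line learning and the metrical task system problem. *Machine Learning* 39.
- Buchbinder, N.; Jain, K.; and Naor, J. 2007. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*.
- Chrobak, M.; Kenyon, C.; Noga, J.; and Young, N. E. 2008. Incremental medians via online bidding. *Algorithmica* 50.
- Daniely, A.; and Mansour, Y. 2019. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602.
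- Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.
- Harada, T.; Kawase, Y.; and Sumita, H. 2026. Simultaneous competitive and regret guarantees for TCP acknowledgment. arXiv:2610.13571.
- Kapralov, M.; and Panigrahy, R. 2011. Prediction strategies without loss. *NIPS*.
- Karlin, A. R.; Kenyon, C.; and Randall, D. 2001. Dynamic TCP acknowledgement and other stories about $e/(e-1)$. *STOC*.
- Lu, T. 2026. Online line aggregation with deadlines: randomized guarantees and learning-augmented tradeoffs. arXiv:2609.26259.
- Lu, T.; Ren, R.; Liu, S.; and Tang, K. 2026. Learning-augmented and randomized algorithms for line aggregation with delays. arXiv:2607.27807.
- Wei, A.; and Zhang, F. 2020. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. *NeurIPS*.

# Supplementary Material

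## Proof of Theorem 1

Fix the instance and $U$. The clocks are continuous, nondecreasing, and independent of $V$. An active request in band $i$ has $y_r'\ge w_r(\rho-1)/b_i$, so it becomes inactive at a finite time $f_r$. Its clock has then advanced by a full unit, so it has been cleared. Thus BA is feasible and makes finitely many services.

**Lemma 1.** $\mathbb E_V[\mathrm{cost}(\mathrm{BA})]\le\rho\sum_r w_r(f_r-\tau_r)$.

*Proof.* A request $r$ in band $i$ is cleared by time $t$ if $(X_i(\tau_r)+V,\ X_i(t)+V]$ contains an integer. This has probability $\min\{1,y_r(t)\}$. The expected delay cost is therefore at most $\sum_r\int_{\tau_r}^{f_r}w_r(1-y_r)\,dt$.

Band $i$ makes $X_i(\infty)$ services in expectation. The expected service cost is therefore
$$\sum_i b_iX_i(\infty)=\sum_r\int_{\tau_r}^{f_r}w_r(\rho-1+y_r)\,dt.$$
Adding the two expressions gives the claim. ∎

**Lemma 2.** *Let $B$ be the set of requests in band $i$ that arrive by time $s$. Then $\sum_{r\in B}w_r(f_r-s)_+\le b_{i-1}$.*

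*Proof.* For $t\ge s$, let $Y(t)=X_i(t)-X_i(s)$, and let $W(t)$ be the total rate of the active requests of $B$. Every $r\in B$ has $y_r(t)\ge Y(t)$. So, as long as $W(t)>0$,
$$Y(t)<1\qquad\text{and}\qquad Y'(t)\ge \frac{W(t)\,(\rho-1+Y(t))}{b_i}.$$
It follows that
$$\sum_{r\in B}w_r(f_r-s)_+=\int_s^\infty W(t)\,dt\le b_i\int_0^1\frac{dY}{\rho-1+Y}=\frac{b_i}e=b_{i-1}.\qquad∎$$

*Proof of Theorem 1.* Fix an optimal solution, and let $s_r$ be the time at which it clears $r$. Then
$$w_r(f_r-\tau_r)\le w_r(s_r-\tau_r)+w_r(f_r-s_r)_+.$$
The first terms sum to the optimal delay cost.

Group the second terms by the optimal service $(s,A)$ that clears the request. These requests arrive by time $s$ and lie in bands with $b_{i-1}<A$. By Lemma 2, the group contributes at most $\sum_{j:\,b_j<A}b_j$. Moreover,
$$\mathbb E_U\Bigl[\sum_{j:\,b_j<A}b_j\Bigr]=\int_{-\infty}^{\ln A}e^z\,dz=A.$$
Hence $\mathbb E_U\bigl[\sum_rw_r(f_r-\tau_r)\bigr]\le\mathrm{OPT}$, and Lemma 1 finishes the proof. ∎

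## Proof of Theorem 2

Fix the instance, the advice, and the random choices of $G$. Then $p,u,d,M$ do not depend on $\xi$. A *step* is an advice service, a guard move, or a waiting interval between consecutive events. There are finitely many steps and $p$ is monotone in each, so LA-S switches finitely often.

The requests pending for LA-S always lie in $P_A$ in advice mode, and in $P_G$ in guard mode. Arrivals and copied actions preserve this invariant. Switches preserve it by the definitions of $u$ and $d$. Both sets end empty, so LA-S is feasible.

**Lemma 3.** *Every step has $\alpha,\beta\ge0$, and an advice service has $\beta\le\alpha$. Over all steps, $\sum\alpha\le\mathrm{ADV}$ and $\sum\beta\le\mathrm{cost}(G)$.*

*Proof.* An advice service of length $\ell$ adds to $P_G\setminus P_A$ only requests in $[0,\ell]$. Thus $d\le d^+\le\max\{d,\ell\}$, which gives $0\le\beta\le\ell=\alpha$.

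A guard move has $d^+\le d$. If $d^+<d$, the move removed a request at location $d$, so $\ell\ge d$. In either case $\beta\ge0$.

The value $d$ starts and ends at $0$, and arrivals do not change it. Hence the terms $d^+-d$ cancel in $\sum\beta$. The remaining terms of the two sums are costs paid by the advice and the guard, respectively. ∎

Define
$$K=\mathbb E_\xi[\text{cost of LA-S so far}]+pd.$$
Within a step, let $p(z)$ be the result of (2) when $|\alpha-\beta|$ is replaced by $z\in[0,|\alpha-\beta|]$. Its derivative satisfies
$$
\begin{aligned}
(1+\eta)Mp'&=p+\varepsilon&&\text{if }\alpha>\beta\text{ and }p<1,\\
p'&=0&&\text{if }\alpha>\beta\text{ and }p=1,\\
\eta Mp'&=-p&&\text{if }\alpha<\beta.
\end{aligned}\tag{S1}
$$

**Lemma 4.** *Arrivals and the rescaling in line 4 do not change $K$. In a step,*
$$
\Delta K\le\begin{cases}
\beta+\int_0^{\alpha-\beta}(1-p+Mp')\,dz,&\alpha\ge\beta,\\[1ex]
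\alpha+\int_0^{\beta-\alpha}p\,dz,&\alpha\le\beta.
\end{cases}
$$

*Proof.* Suppose first that $p$ changes while the sets stay fixed. A decrease of $p$ by $q$ costs $qd$ in expectation and lowers $pd$ by the same amount. This covers line 4. An increase by $q$ raises $K$ by $q(u+d)\le qM$.

Now let a step take $p$ from $p_0$ to $p_1$.

*Advice service.* Here $p_1\ge p_0$ by Lemma 3, and
$$
\begin{aligned}
\Delta K&=(p_1-p_0)u+(1-p_1)\ell+p_1d^+-p_0d\\
&=(p_1-p_0)(u+d)+\beta+(1-p_1)(\alpha-\beta).
\end{aligned}
$$
The first bound follows from $u+d\le M$ and $p(z)\le p_1$.

*Guard move.* Here $\alpha=0$ and $p_1\le p_0$, and
$$\Delta K=(p_0-p_1)d+p_1\ell+p_1d^+-p_0d=p_1\beta.$$
The second bound follows from $p(z)\ge p_1$.

*Waiting interval.* By the invariant, the expected delay rate is at most $(1-p)w_A+pw_G$. If $w_A\ge w_G$, write this as $w_G+(1-p)(w_A-w_G)$. Switching then adds at most $M(p_1-p_0)$ to $K$. Otherwise, write it as $w_A+p(w_G-w_A)$. Switching then adds nothing. Integrating over the interval gives the two bounds. ∎

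**Robustness.** Define
$$F(p)=(1+\eta)(1+\varepsilon)\ln(1+p/\varepsilon)-\eta p,\qquad\text{so that}\qquad F'(p)=1+\frac{(1+\eta)(1-p)}{p+\varepsilon}.$$
On $[0,1]$, the function $F$ is increasing and concave, with $F(0)=0$ and $F(1)=\Phi$.

**Lemma 5.** $\mathbb E_\xi[\mathrm{cost}(\text{LA-S})]\le(1+1/\eta)\,\mathrm{cost}(G)+\Phi\cdot\mathrm{width}(G)$.

*Proof.* We track $K-MF(p)$, which starts at $0$. Line 4 does not increase it, since concavity gives $M^+F(pM/M^+)\ge MF(p)$.

In a step with $\alpha\ge\beta$, (S1) gives $MF'(p)\,p'=1-p+Mp'$, both when $p<1$ and when $p=1$. By Lemma 4, the tracked quantity grows by at most $\beta$.

In a step with $\alpha<\beta$, it grows by at most
$$\alpha+\int_0^{\beta-\alpha}\Bigl(p+\frac{pF'(p)}\eta\Bigr)dz.$$
The integrand equals
$$\Bigl(1+\frac1\eta\Bigr)\Bigl(p+(1-p)\frac p{p+\varepsilon}\Bigr)\le1+\frac1\eta,$$
so the growth is at most $(1+1/\eta)\beta$.

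Sum over all steps using Lemma 3. At the end, $K$ is the expected cost and $MF(p)\le\Phi\cdot\mathrm{width}(G)$. ∎

**Consistency.**

**Lemma 6.** $\mathbb E_\xi[\mathrm{cost}(\text{LA-S})]\le(1+\varepsilon)\,\mathrm{ADV}$.

*Proof.* We track $K+\eta Mp$, which starts at $0$ and is unchanged by line 4.

In a step with $\alpha\ge\beta$, it grows by at most
$$\beta+\int_0^{\alpha-\beta}\bigl(1-p+(1+\eta)Mp'\bigr)\,dz.$$
By (S1), the integrand is $1+\varepsilon$ when $p<1$ and $0$ when $p=1$. Since $\beta\ge0$, the growth is at most $(1+\varepsilon)\alpha$.

In a step with $\alpha<\beta$, it grows by at most $\alpha+\int_0^{\beta-\alpha}(p+\eta Mp')\,dz=\alpha$. Summing over all steps and using Lemma 3 proves the claim. ∎

Lemmas 5 and 6 prove Theorem 2.

## Proof of Theorem 3

Truncating a schedule shows that $v$ is nondecreasing and that $v(t)\le\mathrm{OPT}$. Extending a schedule without further services shows that $v(t')\le v(t)+(t'-t)\sum_rw_r$ for $t'>t$. Hence $v$ is continuous, and $v(t)\le\kappa_j$ throughout stage $j$.

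The sequences $h_j,\theta_j,\kappa_j$ are nondecreasing. Every completed stage either raises $v$ by at least $\theta_0>0$ or ends at an arrival, so there are finitely many stages. A reset is a valid move because all requests present lie in $[0,h_j]$.

**Lemma 7.** *NG eventually removes every request, and $\mathbb E[\mathrm{cost}(\mathrm{NG})]\le(9/\delta)\,\mathrm{OPT}$.*

*Proof.* In stage $j$, call a request *short* if its location is at most $\theta_j$, and *long* otherwise. We bound three parts of the cost.

*Resets.* Consider the indices $j$ with $j=0$ or $h_j>2h_{j-1}$. The value $h_j$ more than doubles from one such index to the next, so these resets cost at most $2\,\mathrm{OPT}$ by (1). Every other index has $v(t_j)=\kappa_{j-1}$, and hence
$$h_j\le2h_{j-1}=\frac2\delta\bigl(v(t_j)-v(t_{j-1})\bigr).$$
All resets together thus cost at most $(2+2/\delta)\,\mathrm{OPT}$.

*Copied moves and short requests.* A short request in $P_G$ during stage $j$ arrived after $t_j$, since the reset removed all earlier ones. Any BA service that clears it in this stage is copied far enough to remove it. So it is also pending for BA. The delay of short requests and the cost of copied moves therefore total at most $\mathrm{cost}(\mathrm{BA})$.

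*Long requests.* Fix a time $t$ in stage $j$ and a schedule attaining $v(t)$. This schedule pays at least $v(t_j)$ through time $t_j$, so it pays at most $v(t)-v(t_j)\le\theta_j$ afterwards. It therefore has no service longer than $\theta_j$ after $t_j$. Since $v(t)\le\kappa_j$, it has no service longer than $\kappa_j$ at any time.

A long request in $P_G$ during stage $j$ either arrived after $t_j$ or lies beyond $\kappa_j$. In both cases, the schedule leaves it pending through time $t$. The delay that NG pays for long requests in $[t_j,t]$ is thus at most $v(t)-v(t_j)$. Over all stages, this sums to at most $\mathrm{OPT}$.

The last stage never ends, and a long request in $P_G$ during it would accumulate unbounded delay. So no such request exists. The short requests of the last stage are removed when BA clears them. Hence NG removes every request.

Finally, Theorem 1 gives
$$\mathbb E[\mathrm{cost}(\mathrm{NG})]\le\Bigl(2+\frac2\delta+\rho+1\Bigr)\mathrm{OPT}\le\frac9\delta\,\mathrm{OPT}.\qquad∎$$

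**Lemma 8.** *For every outcome of its random choices, NG has width at most $(1+\delta)\,\mathrm{OPT}$.*

*Proof.* By (1), it suffices to bound $u+d$. Before the first reset, $u=d=0$. Consider a moment after the reset of stage $j$ and before any later reset. If $u\le\theta_j$ or $d=0$, the bound follows from (1). So assume $u>\theta_j$ and $d>0$. Choose $r\in P_A\setminus P_G$ at location $u$ and $r'\in P_G\setminus P_A$ at location $d$.

No copied move so far has been longer than $\theta_j$. Hence $r$ was removed by the reset of some stage $k\le j$. The advice has not covered $r$, so $u\le\kappa_k\le\kappa_j$. Also, $r$ arrived by time $t_j$.

Suppose that $r'$ also arrived by time $t_j$. It survived the reset of stage $j$, so it was uncovered then and $d>\kappa_j\ge u$. The advice has since covered it with a service of length at least $d$. That service also covers $r$, contradicting $r\in P_A$.

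Thus $r'$ arrived after $t_j$. An optimal solution pays at least $v(t_j)$ through time $t_j$, and at least $d$ afterwards to clear $r'$. Therefore
$$u+d\le v(t_j)+\theta_j+d\le\mathrm{OPT}+\delta h_j\le(1+\delta)\,\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 3.* Since $\varepsilon\le1/2$, we have $L>1$ and $\eta=\delta<1$. Consistency follows from Theorem 2. By Theorem 2 and Lemmas 7 and 8, the robustness is at most
$$\Bigl(1+\frac1\delta\Bigr)\frac9\delta+(1+\delta)^2(1+\varepsilon)L.$$
We have $\varepsilon L\le1$ and $(1+\delta)^2\le1+3\delta$. The expression is therefore at most
$$18L^{2/3}+(1+3\delta)(L+1)\le L+21L^{2/3}+4\le L+25L^{2/3}.\qquad∎$$

## Proof of Theorem 4

Release the request $r_0=(0,1,1)$. Let $S\in[0,\infty]$ be the random time at which the algorithm clears $r_0$ if it sees no further request and no advice. For $t>0$, we use two instances. In both, the advice is the single service $(t,1)$, and $\mathrm{ADV}=1+t$.

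- Instance $I_t$ consists of $r_0$ and a second request $(t,1,1)$.
- Instance $J_t$ consists of $r_0$ alone, and has $\mathrm{OPT}=1$.

Before time $t$, both instances look like the input that defines $S$. Put
$$g(t)=\int_0^t\Pr[S<s]\,ds=t-\mathbb E[\min\{S,t\}].$$

On $I_t$, the algorithm pays at least $2+S$ if $S<t$, and at least $1+t$ otherwise. Consistency gives
$$1+\Pr[S<t]+t-g(t)\le(1+\varepsilon)(1+t).$$
Thus $g'(t)-g(t)\le\varepsilon(1+t)$ for almost every $t$. The function $g$ is Lipschitz with $g(0)=0$, so
$$e^{-t}g(t)\le\varepsilon\int_0^\infty(1+s)e^{-s}\,ds=2\varepsilon.$$

On $J_t$, the algorithm pays at least $1+\min\{S,t\}$. Robustness gives
$$r\ge1+t-g(t)\ge1+t-2\varepsilon e^t.$$
Choosing $t=\ln\frac1{2\varepsilon}$ yields $r\ge\ln\frac1{2\varepsilon}$.

Now suppose that the algorithm is deterministic. The instances $J_t$ show that $S$ is finite and that $r\ge1+S$. Consistency on $I_t$, as $t$ decreases to $S$, gives $2+S\le(1+\varepsilon)(1+S)$. Hence $r\ge1+S\ge1/\varepsilon$. ∎
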